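# All or nothing: Approximating the single-source network coding capacity region

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an acyclic network of error-free links, time sharing between $k$ multicast sessions achieves at least $1/k$ of the min-cut bound with linear codes. We show that this factor is tight in the following senses, even for a single source with hierarchical sink requirements, when the number of sinks and the session rates are unrestricted. For every $k\ge2$, nonlinear codes can beat all linear codes by a factor arbitrarily close to $k$. The linear programming bound, augmented by all information inequalities with at most a prescribed number of terms, can exceed capacity by a factor arbitrarily close to $k$. Any algorithm with an approximation factor below $k$ yields an algorithm computing every single-source capacity (without secrecy constraints) to arbitrary precision. For single-source secure multicast with unrestricted wiretapping patterns, the two gaps are unbounded, and any constant approximation factor has the same algorithmic consequence.

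## I. Introduction

For a single multicast session, network coding achieves the min-cut bound, and linear codes suffice [1], [2]. With several sessions neither statement survives. Linear codes can be suboptimal [3], and the capacity region depends on the cone $\bar\Gamma^*$ of almost entropic functions [4]. Chan and Grant [5], [6] showed that a single source node is enough to cause these difficulties. They did so for *incremental multicast*, in which each sink requests an initial segment of an ordered list of sessions, and for *secure multicast*. Later work showed that two unicast sessions are already hard [7]. It also established the undecidability of network solvability [8], of membership in $\bar\Gamma^*$ [9], and of linear information inequalities [10].

These results concern exact answers. They leave open the possibility that, for a given number of sessions, linear codes are always nearly optimal and linear programming (LP) bounds are always nearly tight. The large known separations between linear and nonlinear codes [11], [12] use a growing number of sessions. For example, the separation in [11] is a small power of that number. The approximation hardness of [13] concerns codes with a fixed alphabet or dimension. In the other direction, time sharing between $k$ sessions loses at most a factor $k$.

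In this paper we show that the worst-case loss is exactly $k$, already for single-source incremental multicast on acyclic networks. From an integer polymatroid $h$ we compute a sequence of networks, each with a rate tuple $\lambda$ satisfying the min-cut bound. If $h$ is almost entropic, then $\lambda$ is achievable in every one of them. Otherwise their capacity regions, normalized by $\lambda$, converge to the time-sharing simplex. The same holds with $\bar\Gamma^*$ replaced by any class of polymatroids having a few closure properties. Thus any difference between two such classes can be magnified to the largest possible difference between rate regions.

Three consequences follow for every $k\ge2$.

1. The supremum of the advantage of nonlinear over linear codes is $k$.
2. The supremum of the ratio of the LP bound to capacity is $k$, as for the min-cut bound. Adding finitely many information inequalities, or all those in a fixed number of variables, does not lower it.
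3. Either no algorithm guarantees a factor below $k$, or all single-source capacities without secrecy constraints are computable to arbitrary precision.

The first two statements are unconditional. The third is a dichotomy, and we do not decide which alternative holds. Our networks are very large, with many sinks and rapidly increasing session rates, so no claim about polynomial-time hardness is made.

Section II gives the model and the classes of polymatroids. Section III converts $h$ into an index coding problem with a large gap, by adapting known reductions. Section IV contains the main construction, which turns that gap into the optimal gap for $k$ sessions. Section V treats secure multicast, and Section VI derives the consequences.

## II. Background

A network is a directed acyclic graph with error-free edges $e$ of rational capacity $\omega_e>0$. One source node holds independent uniform messages $T_1,\dots,T_k$, each requested by at least one sink. In a *$k$-layer incremental multicast problem*, every sink has a type $j$ and requests $T_1,\dots,T_j$.

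A code of block length $m$ sends at most $m\omega_e$ bits on edge $e$. The capacity region is the closure of the set of rate tuples attainable with vanishing error probability. Linear codes may have any block length. We write $[n]=\{1,\dots,n\}$, and $\operatorname{in}(v)$ for the set of edges entering a node $v$.

A *polymatroid* is a monotone submodular function $f$ on the subsets of a finite set, with $f(\emptyset)=0$. We call its elements variables and its values ranks. Juxtaposition denotes union, and
$$f(A|B)=f(AB)-f(B),\qquad I(A;B|C)=f(A|C)-f(A|BC).$$
The set $B$ *determines* $A$ if $f(A|B)=0$. Two sets are *equivalent* if each determines the other. Sets are *independent* if their joint rank is the sum of their ranks. We will use the following immediate rule:
$$\text{if $Q$ is independent of $AB$ and $QB$ determines $A$, then $B$ determines $A$.}\tag{1}$$

**Definition 1 (Coding class).** A *coding class* $\mathcal K$ is a collection of polymatroids that contains a nonzero function and is closed under the following operations.

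1. Sums and positive multiples, on a common ground set.
2. *Regrouping*: given subsets $\phi(x)$ of the ground set, form $A\mapsto f\big(\bigcup_{x\in A}\phi(x)\big)$.
3. *Conditioning*: form $f(\cdot|U)$.
4. *Principal extension* on a set $U$ by a number $a\ge0$: add a variable $x$ with $f(x|A)=\min\{a,f(U|A)\}$ for all $A$.

Similar classes of matroids were studied by Matúš [15]. Regrouping allows us to treat a set of variables as one variable. If $a\le f(U)$, a principal extension followed by conditioning on $x$ gives the *truncation at $U$ by $a$*,
$$f'(A)=\min\{f(A),\,f(AU)-a\}.\tag{2}$$
We say that $h$ is *$\gamma$-far from* $\mathcal K$ if $\max_A|h(A)-f(A)|\ge\gamma$ for every $f\in\mathcal K$ on the ground set of $h$.

All polymatroids form a coding class. So does $\bar\Gamma^*$. It is a convex cone, a conditional entropy function is an average of entropy functions, and principal extensions of almost entropic functions are almost entropic [14, Theorem 2].

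For a finite field $\mathbb F$, let $\Upsilon_{\mathbb F}$ be the closure of the positive multiples of rank functions of subspace arrangements over $\mathbb F$. This is also a coding class. Sums come from direct sums, and conditioning comes from quotients. A rational principal extension is obtained by clearing denominators and choosing a generic subspace of the span of $U$ over an extension field. Viewing the result over $\mathbb F$ only rescales its ranks. Real parameters follow by continuity.

**Definition 2 (Rate region of a class).** A tuple $\mu\ge0$ belongs to $\mathcal R(\mathcal K)$ if some $f\in\mathcal K$ on the messages and edges satisfies the following constraints.

- *Rates:* the $T_j$ are independent and $f(T_j)\ge\mu_j$.
- *Capacities:* $f(e)\le\omega_e$.
- *Encoding:* an edge leaving the source is determined by the messages, and an edge leaving another node $v$ is determined by $\operatorname{in}(v)$.
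- *Decoding:* for every sink $\tau$, $\operatorname{in}(\tau)$ determines the requested messages.

For a single source, $\mathcal R(\bar\Gamma^*)$ is exactly the capacity region, and zero-error codes approach all of its points [6, Theorem 3.1]. Taking limits of normalized rank functions shows that $\mathcal R(\Upsilon_{\mathbb F})$ contains every tuple achievable by $\mathbb F$-linear codes.

Every $\mathcal R(\mathcal K)$ obeys the min-cut bound. Conversely, let $\lambda>0$ obey that bound. Then each session alone can be multicast linearly at rate $\lambda_j$ [2]. By time sharing, linear codes achieve all $\mu\ge0$ with
$$\sum_{j=1}^k\mu_j/\lambda_j\le1.\tag{3}$$

**Lemma 1.** Each of the following can be done by extending $f\in\mathcal K$ within $\mathcal K$.

(a) Add a variable of any given rank, independent of all existing variables.

(b) Split a variable of rank $r_1+\dots+r_m$ into independent pieces of ranks $r_1,\dots,r_m$, jointly equivalent to it.

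(c) For independent $A,B$ with $f(A)\le f(B)$, add a variable $A\oplus B$ of rank $f(B)$ such that any two of $A$, $B$, $A\oplus B$ determine the third.

(d) Let $X_1,\dots,X_n$ be independent in $f$, and let $X'_1,\dots,X'_n$ be independent in $f'\in\mathcal K$, with $f(X_a)=f'(X'_a)$. *Glue* $f'$ to $f$, that is, form a common extension in which each $X_a$ is equivalent to $X'_a$.

*Proof.* Regrouping and addition give direct sums. Regrouping and scaling a nonzero member give a single variable of any rank. This proves (a). For (b), make successive principal extensions on the variable by $r_1,\dots,r_m$. For (c), make a principal extension on $AB$ by $f(B)$.

For (d), take the direct sum and add $F_a=X_a\oplus X'_a$. Put $F=\{F_1,\dots,F_n\}$ and $r=\sum_af(X_a)$, and let $E$ be the original ground set of $f$. Since $FE$ determines every $X'_a$, we have $r\ge f(F)\ge f(F|E)\ge r$. So $F$ is independent of $E$, and by symmetry it is independent of the ground set of $f'$. Conditioning on $F$ therefore preserves both functions and makes $X_a$ equivalent to $X'_a$. ∎

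## III. Index Coding

An *index coding problem* $\mathsf I$ consists of a number $n\ge2$ of messages, an integer broadcast size $b\ge1$, and side information sets $\sigma(a)\subseteq[n]\setminus\{a\}$ for $a\in[n]$.

**Definition 3.** The problem $\mathsf I$ is *solvable in* $\mathcal K$ if some member of $\mathcal K$ has independent variables $X_1,\dots,X_n$ of rank one, and a variable $W$ of rank $b$ determined by them, such that $WX_{\sigma(a)}$ determines $X_a$ for every $a$.

It is *$\beta$-hard for* $\mathcal K$ if there is a probability vector $p$ such that
$$\beta\sum_ap_a\big[c_a-f(a|\sigma(a))\big]\le\sum_ac_a-f([n])\tag{4}$$
for all $f\in\mathcal K$ on $[n]$ and all real numbers $c_a\ge f(a)$.

To interpret (4), take independent messages of entropies $c_a$, and let $f$ be their entropy function given the broadcast. Then a receiver learns about its own message, on average, at most $1/\beta$ of the information in the broadcast. We will also need (4) for messages that are only nearly independent.

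The next construction adapts the entropy tests of [4], the passage to unicast demands of [16], and the passage to index coding of [17]. We give a full proof, since we need it for arbitrary coding classes.

**Proposition 1.** From a nonzero integer polymatroid $h$ on $\mathcal N$ one can compute an index coding problem $\mathsf I(h)$ with the following properties.

1. It is solvable in every coding class containing $h$.
2. For each $\gamma>0$ there is $\beta>b$ such that it is $\beta$-hard for every coding class from which $h$ is $\gamma$-far.

*Proof.* Consider the following variables, where $\emptyset\ne\alpha\subseteq\mathcal N$ and $i\in\alpha$. Here $D_1,\dots,D_r$ is a list of all the sets $\{V_\alpha,C_\alpha\}$ and $\{Q_{\alpha i},P_{\alpha i},C_i\}$, and $K_{-\nu}$ denotes all the $K$'s except $K_\nu$.

| Variable | Kind | Size | Inputs |
|---|---|---|---|
| $K_\nu$, $\nu\in[r]$ | free | $h(\mathcal N)$ | $D_\nu,\ K_{-\nu}$ |
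| $P_{\alpha i}$ | free | $h(i)$ | $Q_{\alpha i},\ V_\alpha$ |
| $S$ | coded | $h(\mathcal N)$ | $K_1,\dots,K_r$ |
| $V_i$ | coded | $h(i)$ | $S$ |
| $V_\alpha$, $\alpha$ not a singleton | coded | $h(\alpha)$ | $V_i$ for $i\in\alpha$ |
| $C_\alpha$ | coded | $h(\mathcal N)-h(\alpha)$ | $S$ |
| $Q_{\alpha i}$ | coded | $h(i)$ | $P_{\alpha i},\ V_i$ |

For each variable, $\mathsf I(h)$ has a block of messages whose cardinality is the size of that variable. The side information for a message is the union of the blocks of the variable's inputs. Thus $n$ is the total size. Let $b$ be the total size of the coded variables.

Call a polymatroid on these variables *consistent* if every variable has rank at most its size and is determined by its inputs. The free variables then determine all the others, so the total rank is at most $n-b$. Call it *full* if equality holds. This means that the free variables are independent and have ranks equal to their sizes.

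*A full polymatroid $f$ restricts to $h$ on the $V_i$.* Let $P$ be the set of all $P_{\alpha i}$. The set $SP$ determines $D_\nu$, so $SPK_{-\nu}$ determines $K_\nu$. Hence $f(S|PK_{-\nu})\ge h(\mathcal N)$. It follows that $f(S)=h(\mathcal N)$ and that $S$, $P$, $K_{-\nu}$ are independent. Now $D_\nu K_{-\nu}$ determines $S$, so by (1) $D_\nu$ determines $S$.

Taking $D_\nu=\{V_\alpha,C_\alpha\}$ gives $f(V_\alpha)=h(\alpha)$. Taking $D_\nu=\{Q_{\alpha i},P_{\alpha i},C_i\}$ gives $f(Q_{\alpha i}|P_{\alpha i})=h(i)$. Dropping the subscripts of $P_{\alpha i}$ and $Q_{\alpha i}$, we obtain
$$\begin{aligned}
f(PQ)&=2h(i)\ge f(PV_i)=f(PQV_i),\\
f(PV_\alpha)&=h(i)+h(\alpha)\ge f(QV_\alpha)=f(PQV_\alpha).
\end{aligned}$$
So $PV_\alpha$ determines $Q$, and then $V_i$. By (1), $V_\alpha$ determines $V_i$. Therefore $\{V_i:i\in\alpha\}$ is equivalent to $V_\alpha$ and has rank $h(\alpha)$.

*Solvability.* Let $h\in\mathcal K$, with variables $V_i$. Define $V_\alpha$ and $S=V_{\mathcal N}$ by regrouping. Obtain $C_\alpha$ by a principal extension on $S$ by $h(\mathcal N)-h(\alpha)$. Add independent variables $P_{\alpha i}$ and $K_1,\dots,K_{r-1}$ of the listed sizes, and put $Q_{\alpha i}=V_i\oplus P_{\alpha i}$. Obtain $K_r$ by a principal extension on $SK_1\cdots K_{r-1}$ by $h(\mathcal N)$. Any $r$ of $S,K_1,\dots,K_r$ are then independent and determine the remaining one. The result is full.

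For each coded variable $x$, add an independent $W_x$ whose rank is the size of $x$, and put $X_x=x\oplus W_x$. For free $x$ put $X_x=x$. The $X_x$ determine the free variables and all $W_x$, so they have joint rank $n$ and are independent. Let $W$ consist of all the $W_x$. Given $W$, the variable $X_x$ is equivalent to $x$. Hence $W$ and the side information determine $X_x$. Splitting each $X_x$ into unit pieces gives a solution.

*Hardness.* Consider the consistent polymatroids whose restriction to the $V_i$ is at distance at least $\gamma$ from $h$. They form a compact set with no full member. So for some $\beta>b$, depending only on $h$ and $\gamma$, all of them have total rank at most $n-\beta$.

Let $h$ be $\gamma$-far from $\mathcal K$, and let $f,c$ be as in Definition 3. Write
$$y_a=c_a-f(a|\sigma(a)),\qquad D=\sum_ac_a-f([n])\ge0.$$
Suppose that all $y_a\ge1$. For each $a$ in turn, truncate the current function at $a$ by the smaller of $c_a-1$ and the current rank of $a$. By (2), this makes $a$ determined by $\sigma(a)$ and of rank at most one. It lowers the total rank by at most $c_a-1$. It increases no conditional rank, since it is a conditioning.

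Grouping the final function into blocks gives a consistent member of $\mathcal K$. Its restriction to the $V_i$ is at distance at least $\gamma$ from $h$, and its total rank is at least $n-D$. Hence $D\ge\beta$.

By scaling, $\beta\min_ay_a\le D$ for all $f,c$. The vectors $(\beta y_a-D)_{a\in[n]}$ therefore form a convex cone that misses the open positive orthant. A separating hyperplane gives $p$. ∎

We enlarge the gap with the lexicographic product, following Blasiak, Kleinberg and Lubetzky [11]. The product of $\mathsf I$ and $\mathsf I'$ has messages $(a,a')\in[n]\times[n']$ and broadcast size $bb'$. The side information for $(a,a')$ is $(\sigma(a)\times[n'])\cup(\{a\}\times\sigma'(a'))$.

**Proposition 2.** If $\mathsf I$ and $\mathsf I'$ are solvable in $\mathcal K$, so is their product. If they are respectively $\beta$-hard and $\beta'$-hard for $\mathcal K$, their product is $\beta\beta'$-hard.

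*Proof.* Take the direct sum of $n$ solutions of $\mathsf I'$, with broadcasts $W'_a$. Scale a solution of $\mathsf I$ by $b'$, and glue its messages to the $W'_a$. Receiver $(a,a')$ finds $W'_{\sigma(a)}$, then $W'_a$, and then its own message.

For hardness, put $B_a=\{a\}\times[n']$ and $c_a=\sum_{a'}c_{(a,a')}\ge f(B_a)$. Apply (4) for $\mathsf I'$ to $f(\cdot|B_{\sigma(a)})$ on $B_a$. Its right side is $c_a-f(B_a|B_{\sigma(a)})$. Multiply by $\beta p_a$, sum over $a$, and apply (4) for $\mathsf I$ to the blocks $B_a$. This proves (4) for the product, with weights $p_ap'_{a'}$. ∎

## IV. Incremental Multicast

The problems of Section III have many messages, and we may use only $k$. Moreover, our bound must hold at rates far below the edge capacities. There the tight-cut arguments of [5] no longer force any structure on a code.

The idea is to make a small session share edges with a large one. The large session travels through successive stages along parallel lanes. A sink for the small session listens to one lane at every stage. If that lane always carries the same symbol of the large session, the sink can cancel it, and both sessions run at full rate. Between stages we place index coding problems, so that keeping independent symbols in their lanes requires solving them.

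A code could evade this by making the lanes dependent. We therefore nest the construction inside itself many times. Dependence costs rate at each scale, so at some scale the lanes must be nearly independent.

Fix $k\ge2$, $d\ge1$ and an index coding problem $\mathsf I$. Put
$$L=n^d,\qquad w_j=L^{jL},\qquad \lambda_j=dw_{j-1}\ \ (1\le j<k),\qquad\lambda_k=w_{k-1},$$
and let $\Lambda_j=\lambda_1+\dots+\lambda_j$. For $j\ge2$ we have $\Lambda_{j-1}\le2dw_{j-2}$ and $\lambda_j\ge L^Lw_{j-2}$. Since $L^L\ge L^2\ge4d^2$,
$$\Lambda_{j-1}\le\lambda_j/(2d).\tag{5}$$

For each $j\in[k]$, the source has an edge $U_j$ of capacity $\lambda_j$ to a node called *hub $j$*. We say that one node *feeds* another if it is joined to it by an edge of capacity $\Lambda_k$.

A *wire* is a subnetwork with an entry node, an exit node and a nominal width. Its *output* is the set of edges entering its exit. The wire $\mathsf W_0$ is a single unit-capacity edge. For $1\le j<k$ we construct wires
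$$\mathsf W_{j-1}=\mathsf W_{j,0},\quad\mathsf W_{j,1},\quad\dots,\quad\mathsf W_{j,L}=\mathsf W_j,$$
where $\mathsf W_{j,l}$ has width $L^lw_{j-1}$. Writing $w=L^lw_{j-1}$, the wire $\mathsf W_{j,l+1}$ has the following parts.

- **Cells.** There is a cell $(t,i)$ for each *stage* $t\in[d+1]$ and *lane* $i\in[n]^d$. A cell begins with a copy of $\mathsf W_{j,l}$, whose exit feeds a *mixer* node. Hub $j$ also feeds the mixer. The mixer feeds the entries of $L^l$ copies of $\mathsf W_{j-1}$, called *taps*. A cell is fed at the entry of its first wire, and it feeds other nodes from the exits of all its taps.

- **Couplers.** A *line in direction $t$* is a set of $n$ lanes differing only in coordinate $t$. For each $t\in[d]$ and each such line $\ell$, there is a *coupler* edge of capacity $bw$. The cells $(t,i)$, $i\in\ell$, feed its tail, and its head feeds the cells $(t+1,i)$, $i\in\ell$. In addition, cell $(t,i')$ feeds cell $(t+1,i)$ whenever $i,i'\in\ell$ and $i'_t\in\sigma(i_t)$.

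- **Sinks.** For each lane $i$ and each $q\in[L^l]$ there is a sink of type $j$. It is fed by the exit of the $q$th tap in each of the $d+1$ cells of lane $i$, and by hubs $1,\dots,j-1$.

- **Ends.** The entry feeds all cells of stage $1$. All cells of stage $d+1$ feed the exit.

Every copy of a wire has its own sinks, while the hubs are shared. To complete the network $\mathcal G^\dagger$, let hub $k$ feed the entry of one copy of $\mathsf W_{k-1}$. The exit of that copy and hubs $1,\dots,k-1$ feed a sink of type $k$. The network is acyclic.

We state the upper bound in a form that also serves Section V. Let $Z_j=\{T_1,\dots,T_j,U_1,\dots,U_j\}$, with $Z_0=\emptyset$.

**Theorem 1.** Let $\mathsf I$ be $\beta$-hard for $\mathcal K$. Let $f\in\mathcal K$ be defined on the edges of $\mathcal G^\dagger$ and on arbitrary further variables $T_1,\dots,T_k$. Suppose that $f$ satisfies the capacity constraints, and the encoding constraints at all nodes other than the source. If
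$$I\big(T_j;\operatorname{in}(\tau)\,\big|\,Z_{j-1}\big)\ge x_j\lambda_j\tag{6}$$
for every $j$ and every sink $\tau$ of type $j$, then
$$\sum_{j=1}^kx_j\le1+k\Big(\frac1d+\frac{2b}\beta\Big).$$

*Proof.* Let $u_{j,l}$ be the maximum, over all copies of $\mathsf W_{j,l}$ in the network, of
$$f(\text{output}\,|\,Z_j)\,/\,\text{width}.$$
Put $u_j=u_{j,L}$ and $u_0=1$. Then $u_{j,0}\le u_{j-1}$.

Fix $1\le j<k$ and $0\le l<L$. Write $u=u_{j,l}$ and $u'=u_{j,l+1}$, and consider a copy of $\mathsf W_{j,l+1}$ that attains $u'$. Let $w=L^lw_{j-1}$ and $g=f(\cdot|Z_j)/w$. Let $Y_{t,i}$ be the set of outputs of the taps of cell $(t,i)$, and let $Y_t=\bigcup_iY_{t,i}$.

Only hubs $1,\dots,j$ feed the interior of this wire. Hence, under $g$, the output of the first wire of cell $(t,i)$ determines $Y_{t,i}$. Likewise $Y_t$ determines $Y_{t+1}$, and $Y_{d+1}$ determines the output of the whole wire. So
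$$g(Y_{t,i})\le u,\qquad g(Y_t)\ge Lu'.\tag{7}$$
In particular $u'\le u$, and all the $u_{j,l}$ lie in $[0,1]$.

We first bound the rank of a lane from above. Let $P$ consist of the outputs of the $d+1$ taps feeding one of its sinks. Then $PZ_{j-1}$ determines the input of that sink. By (6),
$$f(P|Z_j)\le f(P|Z_{j-1})-I(T_j;P|Z_{j-1})\le\big[(d+1)u_{j-1}-dx_j\big]w_{j-1}.$$
Summing over the $L^l$ sinks of lane $i$ gives
$$g(Y_{1,i}\cdots Y_{d+1,i})\le(d+1)u_{j-1}-dx_j.\tag{8}$$

We now bound the same rank from below, on average over the lanes. Fix $t\le d$ and a line $\ell$ in direction $t$. Let $W$ be its coupler, and let $O$ be the union of the $Y_{t,i}$ with $i\notin\ell$. Define $g'\in\mathcal K$ on $[n]$ by conditioning $g$ on $OW$ and identifying $a$ with the set $Y_{t,i}$ for which $i\in\ell$ and $i_t=a$. By (7),
$$g'(a)\le u,\qquad g'([n])\ge g(Y_t)-g(O)-g(W)\ge Lu'-(L-n)u-b.$$
Apply (4) to $g'$ with every $c_a=u$. This yields
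$$\sum_ap_a\,g'(a|\sigma(a))\ge u-\eta,\qquad\eta=\frac{b+L(u-u')}\beta.\tag{9}$$

Take $i\in\ell$ with $i_t=a$, and let $Y_{>t,i}=Y_{t+1,i}\cdots Y_{d+1,i}$. Connections leaving stage $t+1$ or later join lanes having the same coordinate $t$. So under $g$, the set $Y_{>t,i}$ is determined by the $Y_{t+1,i'}$ with $i'_t=a$. Every such lane $i'\ne i$ lies outside $\ell$, so $O$ determines $Y_{t+1,i'}$. The remaining set $Y_{t+1,i}$ is determined by $W$ and the variables indexed by $\sigma(a)$. Consequently
$$g(Y_{t,i}|Y_{>t,i})\ge g'(a|\sigma(a)).\tag{10}$$

Give lane $i$ the weight $p(i)=p_{i_1}\cdots p_{i_d}$. On each line these weights are proportional to $p$. The chain rule, (9) and (10) give
$$\sum_ip(i)\,g(Y_{1,i}\cdots Y_{d+1,i})\ge\sum_{t=1}^d\sum_ip(i)\,g(Y_{t,i}|Y_{>t,i})\ge d(u-\eta).$$
Comparing with (8), and using $u_{j-1}\le1$,
$$x_j\le u_{j-1}-u_{j,l}+\frac1d+\frac{b+L(u_{j,l}-u_{j,l+1})}\beta.$$

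This holds for all $l<L$. The sequence $u_{j,0},\dots,u_{j,L}$ is nonincreasing in $[0,1]$, so some $l$ has $u_{j,l}-u_{j,l+1}\le1/L$. Since $u_{j,l}\ge u_j$ and $b\ge1$,
$$x_j\le u_{j-1}-u_j+\frac1d+\frac{2b}\beta\qquad(j<k).$$
Finally, (6) for the sink of type $k$ gives $x_k\le u_{k-1}$. Adding these inequalities proves the theorem. ∎

**Theorem 2 (Converse).** If $\mathsf I$ is solvable in $\mathcal K$, then $\lambda\in\mathcal R(\mathcal K)$ for the network $\mathcal G^\dagger$.

*Proof.* Start with independent $T_j$ of ranks $\lambda_j$, and put $U_j=T_j$. Say that a node *knows* a variable if its incoming edges determine it. Each feeding edge forwards all the inputs of its tail. This respects its capacity $\Lambda_k$, because all edge variables will be determined by the messages.

We prove the following by induction on the construction. Suppose that the entry of a copy of $\mathsf W_{j,l}$ knows a variable $B$ that is independent of $T_1\cdots T_j$ and has rank equal to the width. Then the current function extends within $\mathcal K$ so that all constraints inside the wire hold and its exit knows $B$.

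The wire $\mathsf W_0$ simply sends $B$. The claim for $\mathsf W_{j,0}$ follows from that for $\mathsf W_{j-1}$.

Consider $\mathsf W_{j,l+1}$, and put $w=L^lw_{j-1}$. Split $T_j$ into $A_1,\dots,A_d$, and split $B$ into pieces $B_{i,q}$ with $i\in[n]^d$ and $q\in[L^l]$, all of rank $w_{j-1}$. Define
$$G_{0,i,q}=G_{d+1,i,q}=B_{i,q},\qquad G_{t,i,q}=A_t\oplus B_{i,q}\quad(1\le t\le d),$$
and let $G_{t,i}=\{G_{t,i,q}:q\in[L^l]\}$. For fixed $t$, the $G_{t,i,q}$ together with $T_1\cdots T_j$ are equivalent to $BT_1\cdots T_j$. Counting ranks shows that they are independent of one another and of $T_1\cdots T_j$.

Suppose that the entry of cell $(t,i)$ knows $G_{t-1,i}$, as it does for $t=1$. By induction, the first wire of the cell delivers $G_{t-1,i}$ to the mixer. The mixer also knows $T_j$, so it knows $G_{t,i}$. By induction again, the $q$th tap delivers $G_{t,i,q}$.

For $t\le d$ and each line $\ell$ in direction $t$, scale a solution of $\mathsf I$ by $w$. Glue its messages to the independent variables $G_{t,i}$, $i\in\ell$, and send its broadcast on the coupler. Then the entry of cell $(t+1,i)$ knows $G_{t,i}$, and we can continue to the next stage.

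The last stage delivers $B$ to the exit. The sink $(i,q)$ receives $B_{i,q}$ and every $A_t\oplus B_{i,q}$, so it knows $T_j$. It obtains the earlier messages from the hubs. This completes the induction.

Applying the claim to the outermost wire with $B=T_k$ serves the remaining sink. ∎

Now take $\mathsf I$ to be the $d$-fold product of $\mathsf I(h)$, and call the resulting problem $\mathcal G^\dagger(h,k,d)$.

**Theorem 3.** Let $h$ be a nonzero integer polymatroid, and let $k\ge2$ and $d\ge1$. The $k$-layer incremental multicast problem $\mathcal G^\dagger(h,k,d)$ and its tuple $\lambda$ are computable from $h,k,d$, and $\lambda$ satisfies the min-cut bound. Moreover:

1. If a coding class $\mathcal K$ contains $h$, then $\lambda\in\mathcal R(\mathcal K)$.
2. For each $\gamma>0$ there is $\rho=\rho(h,\gamma)\in(0,1)$ with the following property. If $h$ is $\gamma$-far from a coding class $\mathcal K$, then every $\mu\in\mathcal R(\mathcal K)$ satisfies
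$$\sum_{j=1}^k\frac{\mu_j}{\lambda_j}\le1+2k\Big(\frac1d+\rho^d\Big).\tag{11}$$

*Proof.* Part 1 follows from Propositions 1 and 2 and Theorem 2. Applied to the class of all polymatroids, it gives the min-cut assertion.

For part 2, let $\rho$ be the ratio $b/\beta$ from Proposition 1. The corresponding ratio for the $d$-fold product is $\rho^d$. Take $f$ as in Definition 2. For a sink $\tau$ of type $j$, decoding and independence give
$$I(T_j;\operatorname{in}(\tau)|Z_{j-1})=f(T_j|Z_{j-1})\ge\mu_j-\Lambda_{j-1}.$$
By (5), Theorem 1 applies with $x_j=\mu_j/\lambda_j-1/(2d)$, and (11) follows. ∎

As $d\to\infty$, the outer bound (11) meets the time-sharing inner bound (3).

## V. Secure Multicast

In a secure multicast problem, the source holds one uniform message $X$, which all sinks request. A wiretapping pattern is a list of edge sets. For block length $m$, the variables on each listed set must have mutual information $o(m)$ with $X$. As in [5], every node may use independent internal randomness. In a linear code this randomness is uniform on a vector space, and all operations are linear.

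For $d\ge2$, construct $\mathcal G^\star(h,d)$ from $\mathcal G^\dagger(h,k,d)$ with $k=d$, after deleting the original messages and requests. The former sessions will carry keys, as in the secure construction of [5].

For each $j\in[k]$ and $q\in[\lambda_j]$, add a unit-capacity edge $M_{j,q}$ from the source to a new node. For each former sink $\tau$ of type $j$ and each $q\in[\lambda_j]$, add:

- a unit-capacity edge $K_{\tau,q}$ from $\tau$ to a new sink, which is also fed by the head of $M_{j,q}$;
- the wiretapped set $\{M_{j,q},K_{\tau,1},\dots,K_{\tau,q-1}\}$.

**Theorem 4.** Let $h$ be a nonzero integer polymatroid, and consider $\mathcal G^\star(h,d)$.

1. If a coding class $\mathcal K$ contains $h$, then some $f\in\mathcal K$ with $f(X)=1$ satisfies the capacity, decoding and secrecy constraints exactly, with deterministic encoding away from the source. If $h\in\bar\Gamma^*$, every rate below $1$ is achievable with zero error and perfect secrecy.
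2. If $h$ is $\gamma$-far from $\bar\Gamma^*$, the secrecy capacity is at most $4/d+2\rho^d$, where $\rho=\rho(h,\gamma)$. If $h$ is $\gamma$-far from $\Upsilon_{\mathbb F}$, the same bound holds for $\mathbb F$-linear codes.

*Proof.* Take the function given by Theorem 3(1), in which $f(T_j)=\lambda_j$. Split $T_j$ into unit pieces $T_{j,q}$, and add an independent $X$ of rank one. Put $M_{j,q}=X\oplus T_{j,q}$, and put $K_{\tau,q}=T_{j,q}$ for $\tau$ of type $j$. Every new sink decodes $X$. A wiretapped set with index $q$ has rank at most $q$, and together with $X$ it has rank $q+1$. So it is independent of $X$.

If $h\in\bar\Gamma^*$, use zero-error codes with rates approaching $\lambda$ to deliver independent uniform strings $T_{j,q}$. Using these strings as one-time pads proves the rest of part 1.

For part 2, take a sequence of secure codes of block lengths $m\to\infty$ with $H(X)/m\to R$. Decodability and secrecy give
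$$I(X;K_{\tau,q}\,|\,M_{j,q},K_{\tau,1},\dots,K_{\tau,q-1})\ge mR-o(m).$$
In particular $R\le1$. Define $T_j=(X,M_{j,1},\dots,M_{j,\lambda_j})$, and let $K_\tau$ be the tuple of all $K_{\tau,q}$. The chain rule gives
$$I(T_j;K_\tau)\ge m\lambda_jR-o(m).$$

Let $V$ be the internal randomness of all nodes other than the source. It is independent of $T_j$, and $K_\tau$ is a function of $\operatorname{in}(\tau)$ and $V$. Hence
$$I(T_j;\operatorname{in}(\tau)|V)\ge I(T_j;K_\tau).$$
Let $f$ be a subsequential limit of $H(\cdot|V)/m$. It lies in $\bar\Gamma^*$, and in $\Upsilon_{\mathbb F}$ if the codes are $\mathbb F$-linear. It satisfies the capacity and encoding hypotheses of Theorem 1, and $I(T_j;\operatorname{in}(\tau))\ge\lambda_jR$ under $f$.

For $j\ge2$ we have $f(Z_{j-1})\le R+2\Lambda_{j-1}\le3\Lambda_{j-1}$. By (5), condition (6) holds for all $j$ with $x_j=R-3/(2d)$. Theorem 1 with $k=d$ now gives $R\le7/(2d)+2\rho^d$. ∎

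## VI. Implications and Conclusion

For $M\ge4$, define the *$\mathrm{LP}_M$ bound* by imposing the network constraints on a set function $f$, together with every valid linear information inequality having at most $M$ nonzero coefficients. This is at least as tight as the usual LP bound. For large $M$ it includes any given finite list of information inequalities, with arbitrary tuples of network variables substituted into them. For $M\ge2^N$ it includes all information inequalities in $N$ variables.

To apply Theorem 3 we need a coding class that obeys these inequalities. Let $\Delta_M$ consist of the set functions $f$ with the following property: for any $M$ subsets, some almost entropic $g\ge f$ agrees with $f$ on those subsets. Every member of $\Delta_M$ satisfies all the inequalities used in $\mathrm{LP}_M$, and in particular is a polymatroid.

The next lemma adapts Kinser's cyclic configurations [18] and their use by Mayhew, Newman and Whittle [19].

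**Lemma 2.** For $M\ge4$, $\Delta_M$ is a coding class, and it contains an integer polymatroid that is not almost entropic.

*Proof.* Closure under sums, multiples and regrouping is immediate. Each value of a principal extension or truncation of $f$ is a minimum of terms of the form $f(A)+\text{constant}$. Given $M$ subsets, select a minimizing term for each. Choose an almost entropic $g\ge f$ that agrees with $f$ on the selected sets, and apply the same operation with the same parameters to $g$. The result is almost entropic, dominates the new function, and agrees with it on the given subsets. Conditioning on $U$ is truncation at $U$ by $f(U)$. So $\Delta_M$ is a coding class.

For the example, put $m=M+4$. Take a vector space with basis $z,z',a,a',c,c'$ over a large finite field, and let
$$A=\langle z,a,a'\rangle,\qquad B=\langle z,z'\rangle,\qquad C=\langle z,c,c'\rangle.$$
Choose generic linear forms $\varphi_1,\varphi_2$ vanishing on $A$. For $3\le i\le m$, choose a generic form $\varphi_i^+$ vanishing on $z$ and a generic form $\varphi_i^-$ vanishing on $z'$.

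For each $j\in\{3,\dots,m-1\}$, set $\varphi_i=\varphi_i^+$ for $3\le i\le j$ and $\varphi_i=\varphi_i^-$ for $i>j$. Put $V_i=\ker\varphi_i\cap\ker\varphi_{i+1}$, with indices modulo $m$. Let $g_j$ be the rank function of $A,B,C,V_1,\dots,V_m$.

In each arrangement, genericity ensures three things. Any four forms are linearly independent. No form vanishes on $B$. Consecutive forms have independent restrictions to $C$, and also to $A$ if neither of them is $\varphi_1$ or $\varphi_2$. We compare the $g_j$ as follows.

- Ranks of subsets of $\{A,B,C,V_1,V_2,V_m\}$ do not depend on $j$, since these subspaces do not.
- A set containing two nonconsecutive $V$'s has rank $6$. This covers all sets with three or more $V$'s.
- The pair $V_{i-1},V_i$ spans $\ker\varphi_i$. This hyperplane contains neither $B$ nor $C$, and it contains $A$ only for $i=1,2$.
- For $3\le i\le m-1$, $V_i$ has rank $4$, and $AV_i$ and $CV_i$ have rank $6$. The pair $BV_i$ has rank $5$ if $i\ne j$, and rank $6$ if $i=j$.

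So there is an integer function $f$ such that each $g_j$ equals $f$, except that $g_j(BV_j)=f(BV_j)+1$. There are $M+1$ choices of $j$, and hence $f\in\Delta_M$.

Suppose that $f$ is almost entropic, with ground set $E$. The copy lemma ([20]; see [9, Lemma 16] for the almost entropic form) gives a polymatroid extension by a variable $Z$ such that $(A,B,Z)$ has the same ranks as $(A,B,C)$ and $I(Z;E|AB)=0$. Thus
$$f(Z)=3,\qquad f(Z|A)=f(Z|B)=f(Z|E)=2.$$
Call $S\subseteq E$ *good* if $f(Z|S)=2$. Any set that determines a good set is good. If $SP$ and $SQ$ are good and $I(P;Q|S)=0$, then $S$ is good, because
$$f(ZS)\le f(ZSP)+f(ZSQ)-f(ZSPQ)=2+f(S).$$

Now $B$ is good, and $V_1$ is good because it determines $A$. For $2\le i\le m-1$ we have $I(B;V_{i-1}|V_i)=5+5-6-4=0$, so each such $V_i$ is good in turn. Similarly $I(V_{m-1};V_1|V_m)=0$, so $V_m$ is good. Finally $I(B;V_m)=2+4-6=0$, so the empty set is good. This contradicts $f(Z)=3$. ∎

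**Theorem 5.** Let $k\ge2$, $M\ge4$ and $\epsilon>0$.

1. There is a $k$-layer incremental multicast problem with an achievable tuple $\lambda>0$ such that every $\mu$ achievable by linear codes, over any finite field, satisfies $\sum_j\mu_j/\lambda_j\le1+\epsilon$.
2. There is a $k$-layer incremental multicast problem with a tuple $\lambda>0$ inside the $\mathrm{LP}_M$ bound such that every achievable $\mu$ satisfies $\sum_j\mu_j/\lambda_j\le1+\epsilon$.
3. There is a secure multicast problem with secrecy capacity at least $1$ and linear secrecy capacity at most $\epsilon$ over every finite field. There is another whose $\mathrm{LP}_M$ bound is at least $1$ and whose secrecy capacity is at most $\epsilon$.

*Proof.* Ingleton's inequality holds for all subspace arrangements and fails for some entropy functions of four variables [21]. Since $\bar\Gamma^*$ is a full-dimensional convex cone, the inequality fails for some integer $h\in\bar\Gamma^*$. This $h$ is $\gamma$-far from every $\Upsilon_{\mathbb F}$, with $\gamma>0$ independent of $\mathbb F$. Theorem 3 with large $d$ proves part 1.

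The function of Lemma 2 lies in $\Delta_M$ and has positive distance from the closed cone $\bar\Gamma^*$. So Theorem 3 also proves part 2. Theorem 4, applied to the same two functions, proves part 3. ∎

In parts 1 and 2, the smaller region contains $\theta\lambda$ only if $\theta\le(1+\epsilon)/k$. By (3), no network can exhibit a ratio larger than $k$.

For the computational consequence, take a single-source problem and a rational tuple $\lambda>0$. Let $\theta$ be the largest number for which $\theta\lambda$ is achievable. A *$c$-approximation algorithm* always halts and returns a rational number in $[\theta,c\theta]$. No limit is placed on its running time. For $k$ sessions, the min-cut bound is a $k$-approximation.

**Theorem 6.** The following statements are equivalent.

(a) For some $k\ge2$ and some $c<k$, there is a $c$-approximation algorithm for $k$-layer incremental multicast.

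(b) The integer set functions that are not almost entropic, on all finite ground sets, can be listed by an algorithm.

(c) There is an algorithm computing $\theta$ to any prescribed precision for all single-source problems without secrecy constraints, with any number of sessions and arbitrary requests.

A constant-factor approximation algorithm for the secrecy capacity of secure multicast implies all three.

*Proof.* Assume (a). List every integer function that is not a polymatroid. For each nonzero integer polymatroid $h$, run the algorithm on $\mathcal G^\dagger(h,k,d)$ for $d=1,2,\dots$, interleaving all these runs. List $h$ if some answer is below $1$. By Theorem 3, this happens exactly when $h\notin\bar\Gamma^*$. Thus (b) holds. The same argument with Theorem 4 derives (b) from an algorithm for secure multicast.

Assume (b). Enumerating zero-error codes gives lower bounds converging to $\theta$. It remains to certify that $\theta<\theta_0$ whenever this is true for a rational $\theta_0$. The polymatroids satisfying Definition 2 at $\theta_0\lambda$ form a compact rational polytope $\Pi$. We must certify that $\Pi$ misses $\bar\Gamma^*$.

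The entropic functions $A\mapsto\min\{1,|A\cap J|\}$, $J\ne\emptyset$, form a basis of the set functions vanishing at $\emptyset$. Hence a computable integer multiple $e$ of their sum satisfies $e+v\in\bar\Gamma^*$ whenever $\|v\|_\infty\le1$. For $q=1,2,\dots$, compute by linear programming the finite set
$$\Pi_q=\{\lfloor qf\rfloor+e:f\in\Pi\}.$$
If $\Pi$ meets $\bar\Gamma^*$, then so does every $\Pi_q$. Otherwise $\Pi$ has positive distance from the cone, and $\Pi_q$ misses it for large $q$. So it suffices to wait until all members of some $\Pi_q$ have been listed. This proves (c).

Finally, the min-cut bound decides whether $\theta=0$. If $\theta>0$, then (c) gives any desired relative precision. Hence (c) implies (a). ∎

Chan and Grant [5] showed that a single source does not make linear codes optimal or LP bounds exact. Theorem 5 shows that, for incremental multicast, both failures can be as large as time sharing permits. Theorem 6 shows that any uniform improvement on the factor of the min-cut bound, even for two layers, requires solving the general single-source problem to arbitrary precision.

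The construction relies on many sinks and on widely separated session rates. It would be useful to determine the corresponding worst-case factors when the number of sinks is fixed, or when the rates are comparable.
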